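# How Large Must a Pigeonhole Be? Minimax Bias of Stochastic Gradient Langevin Dynamics for Crossed Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The pigeonhole stochastic gradient Langevin dynamics (PSGLD) of Zhang and Li fits a crossed mixed effects model by reading, at each iteration, the block formed by $k$ random rows and $k$ random columns. We ask how close to the posterior any sampler of this kind can get when the missing pattern is arbitrary. We answer this for the regression coefficients in dense tables, in the limit of small step sizes. The PSGLD gradient is biased, and even on a complete $R\times R$ table its total variation error can be of order one for $k$ of order $\sqrt R$. Removing the row and column effects inside each block reduces the worst-case error to $k^{-1/6}$. The smallest worst-case error among all gradients that are linear in the residuals is $k^{-1/3}$, and we construct a gradient that attains it. Both rates are sharp up to logarithmic factors for all $k$ up to a constant multiple of $\sqrt R$. They need no connectivity, spectral gap or minimum degree condition. With $k$ fixed, no block gradient, linear or not, is asymptotically exact on all missing patterns.

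## 1 Introduction

Ratings, course evaluations and surveys produce large, incomplete two-way tables in which entries sharing a row or a column are correlated. A standard description of such data is the crossed mixed effects model

$$
Y_{ij}=x_{ij}^\top b+\alpha_i+\beta_j+e_{ij},\qquad i=1,\dots,R,\quad j=1,\dots,C. \tag{1}
$$

Here $b\in\mathbb R^p$, and $\alpha_i\sim N(0,\sigma_\alpha^2)$, $\beta_j\sim N(0,\sigma_\beta^2)$, $e_{ij}\sim N(0,\sigma_e^2)$ are independent. Only $N$ of the $RC$ cells are observed.

Scalable methods for (1) include moment estimators (Gao and Owen, 2020), backfitting (Ghosh et al., 2022), collapsed Gibbs sampling (Papaspiliopoulos et al., 2020) and conjugate gradient samplers (Pandolfi et al., 2024). All of them make full passes over the data.

Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) reads only a subset at each iteration. If the data consist of independent clusters, subsampling the clusters gives an unbiased gradient (Baek et al., 2024). Under other forms of dependence the subset gradient is usually biased. Aicher et al. (2019) bound this bias for state space models, and Chen et al. (2021) study its effect on stochastic gradient descent for Gaussian processes.

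For the model (1), Zhang and Li (2022) proposed the PSGLD, named after the pigeonhole bootstrap of Owen (2007). It rescales the score of a random submatrix. Their Theorem 1 asserts convergence to the posterior in total variation when the submatrix has fixed size, $N\asymp RC$, and the step size is very small. They leave open how the missing pattern affects the algorithm.

We ask a question about the sampling scheme itself. *If the gradient may be designed freely, but sees only a random $k\times k$ block, how accurate can the sampler be on all missing patterns at once?* Let $R\le C$ and $k\le c_0\sqrt R$. Up to logarithmic factors, the answer is as follows.

| Gradient | Worst-case total variation error |
|---|---|
| PSGLD (Theorem 1) | of order one, even without missing data |
| Within-block gradient (Theorem 2) | $k^{-1/6}$ |
| Best gradient linear in the residuals (Theorem 3) | $k^{-1/3}$ |

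In an arbitrarily large table, about $\tau^{-3}$ rows and columns are therefore necessary and sufficient for accuracy $\tau$.

The main tool is a decomposition valid on every bipartite graph (Lemma S.5). A bounded function on the edges is the sum of a circulation, the gradient of a potential, and a remainder. For any $\mu\le1/2$, the circulation and the potential can be bounded by $3/\mu$, while the remainder has mean square $O(\mu\log(1/\mu))$ over the table. The circulation can be approximated from random subgraphs on about $\mu^{-3/2}$ vertices.

Several ingredients come from earlier work.

- An average of block log-likelihoods is a composite likelihood, and posteriors built from these are known to be miscalibrated (Ribatet et al., 2012).
- The orthogonal splitting into circulations and gradients is classical; see Jiang et al. (2011). Eliminating node effects on small subgraphs or cycles is familiar in econometrics (Graham, 2017; Halkiewicz, 2026). Jochmans and Weidner (2019) relate the accuracy of fixed effect regression to the spectral gap.
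- The closest sampling result we know is that of Hayashi and Yoshida (2016). They approximate the minimum of a quadratic function from a random submatrix, with error of order $(\log k)^{-1/2}$ times the squared supremum norm of the minimizers. In our problem that norm is unbounded.
- Lemma S.3 adapts the entropy method for random walks (Erschler and Karlsson, 2010; Benjamini et al., 2015).
- Lemma S.8 is the argument of Nisan and Szegedy (1994) for the OR function. Mohri et al. (2026) use polynomial degree to bound gradient bias in a different problem.

Section 2 fixes the notation and Section 3 defines the samplers. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Model Setup and Prior Specification

Let $Z_{ij}$ indicate that $Y_{ij}$ is observed, and let $N_{i\bullet}$ and $N_{\bullet j}$ be the row and column counts. Stack the observations into $Y\in\mathbb R^N$ and $X\in\mathbb R^{N\times p}$, and let $\Sigma=\operatorname{Cov}(Y)$. We call the nonrandom pair $(Z,X)$ a *design*.

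We assign the flat prior to $b$. Except in Corollary 1, the variance components are known positive constants. The posterior is then

$$
\Pi=N\big((X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}Y,\ (X^\top\Sigma^{-1}X)^{-1}\big).
$$

We regard the rows and columns as the vertices of a bipartite graph whose edges are the observed cells. A row has mass $\nu(i)=1/R$, a column has mass $\nu(j)=1/C$, and a cell has mass $1/(RC)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to these masses. Cell functions are set to zero on missing cells. For a vertex function $f$ and a cell function $y$, define the mutually adjoint operators

$$
\nabla f(i,j)=f(i)-f(j),\qquad \nabla^*y(i)=\frac1C\sum_j y_{ij},\qquad \nabla^*y(j)=-\frac1R\sum_i y_{ij}.
$$

The Laplacian $\mathcal L=\nabla^*\nabla$ has spectrum in $[0,2]$. We write $z_v$ for the indicator of the neighbors of a vertex $v$.

A *circulation* is a cell function with $\nabla^*y=0$, that is, with zero row and column sums. Let $M$ be the orthogonal projection onto circulations. Thus $My$ is the residual after fitting row and column effects to $y$ by least squares. We have

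$$
\Sigma=\sigma_e^2I+\nabla\Lambda\nabla^*, \tag{2}
$$

where $\Lambda$ multiplies by $C\sigma_\alpha^2$ on rows and by $R\sigma_\beta^2$ on columns.

## 3 Stochastic Gradient MCMC with Pigeonhole Gradients

### 3.1 Pigeonhole Gradients and Their Limit Distribution

A block $B$ consists of $k$ rows and $k$ columns, drawn uniformly without replacement. We write $Y_B,X_B,\Sigma_B,M_B$ for the quantities of Section 2 computed from the block alone.

A *pigeonhole gradient* is a function $W_B^\top(Y_B-X_Bb)$. The matrix $W_B$ may depend in any way on the selected labels and on the design inside the block. It may also depend on $R$, $C$, the variance components, and all the counts $N_{i\bullet},N_{\bullet j}$. With independent blocks $B_t$ and independent $\xi_t\sim N(0,I_p)$, the sampler is

$$
b^{(t+1)}=b^{(t)}+\frac\epsilon2W_{B_t}^\top\big(Y_{B_t}-X_{B_t}b^{(t)}\big)+\sqrt\epsilon\,\xi_t. \tag{3}
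$$

Pad $W_B$ with zeros to an $N\times p$ matrix, and put $W=\mathbb E_BW_B$ and $J=W^\top X$. Suppose the eigenvalues of $J$ have positive real parts. By Lemma S.1, for small $\epsilon$ and large $t$ the law of $b^{(t)}$ approaches

$$
\Pi_W=N(J^{-1}W^\top Y,\,V),\qquad\text{where } JV+VJ^\top=2I_p.
$$

We measure the error by

$$
\Delta(W)=\mathbb E\,\|\Pi_W-\Pi\|_{\rm TV},
$$

with $Y$ drawn from (1). This does not depend on the true $b$. If the condition on $J$ fails, the limiting diffusion has no stationary law and we set $\Delta(W)=1$. The posterior corresponds to $W_*=\Sigma^{-1}X$.

The *PSGLD gradient* has $W_B=(N/n)\Sigma_B^{-1}X_B$, where $n$ is the number of observations in $B$. Algorithm 1 of Zhang and Li (2022) computes it exactly, and their Algorithm 2 estimates it by imputing the random effects. The latter also redraws empty rows and columns. We study PSGLD only on complete tables, where no redraw occurs.

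### 3.2 The Within-Block Gradient

If the columns of $W$ are circulations, the random effects cancel from $W^\top Y$. The simplest way to arrange this is to treat the effects as fixed inside each block.

**Algorithm 1: Within-Block SGLD.** For $t=0,\dots,T-1$:

(a) Draw a block $B$, keeping any empty rows and columns.

(b) Regress each column of $X_B$ on the row and column indicators of the block, and keep the residuals $M_BX_B$.

(c) Apply (3) with $W_B=\dfrac{RC}{k^2\sigma_e^2}M_BX_B$.

### 3.3 The Accelerated Cycle Gradient

Let $x$ be a column of $X$ and let $0<\mu\le1/2$. For a row $a$, let $x_a$ be the vertex function equal to $Z_{aj}x_{aj}$ at column $j$ and to zero on rows. Define the self-adjoint operator

$$
K_af=\mathcal Lf+\mu z_af+\mu^3f,
$$

whose spectrum lies in $[\mu^3,4]$. Write $f^s$ for the component of $f$ in the eigenspace of $K_a$ with eigenvalue $s$. Also write $[f,g](i,j)=f(i)g(j)-f(j)g(i)$.

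For $h\in C^1[\mu^3,4]$, put $\chi_a=x_a\cdot h(K_a)z_a-z_a\cdot h(K_a)x_a$, with pointwise products, and define

$$
w_h(i,j)=\mu\chi_i(j)+\frac\mu R\sum_{a=1}^R\sum_{s,t}\frac{h(t)-h(s)}{s-t}\,[x_a^s,z_a^t](i,j). \tag{4}
$$

The quotient means $-h'(s)$ when $s=t$.

For $h(t)=1/t$, formula (4) has an informal reading. Start a random walk at a neighbor $j$ of row $a$. Let it return to $a$ at rate $\mu$ whenever it is adjacent to $a$, and kill it at rate $\mu^3$. Each return closes a cycle through the cell $(a,j)$, and $w_h$ adds up these cycles with weights $x_{aj}$.

If $h$ is a polynomial of degree at most $k-2$, then $w_h$ is still an exact circulation and has an unbiased estimate from one block (Lemma S.4). The *accelerated cycle gradient* uses these estimates, divided by $\sigma_e^2$, as the columns of $W_B$. It takes $\mu\asymp(\log k/k)^{2/3}$ and a Chebyshev-based approximation $h$ of $1/t$, both specified in the proof of Theorem 3.

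## 4 Convergence Analysis of Pigeonhole Gradients

**Assumption 1.** $R\le C$ and $2\le k\le c_0\sqrt R$, where $c_0\in(0,1/2]$ is a sufficiently small constant depending only on the variance components.

**Assumption 2.** The entries of $X$ lie in $[-1,1]$, and $X^\top MX\succeq\kappa RC\,I_p$ for a constant $\kappa\in(0,1/5]$.

Assumption 2 says that the predictors still vary after row and column effects are removed. It forces $N\ge\kappa RC$, but allows disconnected designs, narrow bottlenecks and rows with a single observation. Constants in $\lesssim$ and $\asymp$, and constants denoted by $c$ or $A$, depend only on $p$, $\kappa$ and the variance components.

**Theorem 1.** Let $p=1$ and $R=C$, suppose no data are missing, and use the PSGLD gradient.

(i) If $x\equiv1$ and $2\le k\le R$, then $\Pi_W$ and $\Pi$ are both centered at the sample mean. Their variances are, respectively,

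$$
\frac{\sigma_e^2+k(\sigma_\alpha^2+\sigma_\beta^2)}N\qquad\text{and}\qquad\frac{\sigma_e^2+R(\sigma_\alpha^2+\sigma_\beta^2)}N.
$$

Hence $\Delta(W)\to1$ whenever $k/R\to0$.

(ii) Under Assumptions 1 and 2,

$$
\Delta(W)\asymp\min\Big\{1,\ \frac{1+\sqrt R\,\|x-Mx\|}k\Big\}.
$$

In comparing their lazy and Metropolized chains, Zhang and Li (2022) treat the block gradient as unbiased. Part (i) shows that this fails at every value of the variance components, and that the known-variance version of their convergence theorem is false.

Take their simulation values $R=C=1000$, $k=20$ and $(\sigma_\alpha^2,\sigma_\beta^2,\sigma_e^2)=(9,4,1)$. For an intercept, the limiting standard deviation is $0.14$ times the correct one. Independent centered predictors, like those in their balanced simulation, are the favorable case of Part (ii), since then $\|x-Mx\|$ is of order $R^{-1/2}$. Their experiments also tune positive step sizes against Gibbs output, which our limit does not describe.

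**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and use Algorithm 1.

(i) On every design, $\Delta(W)\lesssim k^{-1/6}(\log k)^{1/2}$.

(ii) If $p=1$, there is a design on which $\Delta(W)\gtrsim k^{-1/6}$.

(iii) Let $0<\tau<1$ and $\epsilon=\{\tau k/(RC)\}^2$. If $T\ge A\,RC(\tau k)^{-2}\log\{RC(1+|b^{(0)}-b|)/\tau\}$, then

$$
\mathbb E\,\|\operatorname{Law}(b^{(T)}\mid Y)-\Pi\|_{\rm TV}\lesssim k^{-1/6}(\log k)^{1/2}+\tau .
$$

From a starting point at bounded distance from $b$, the run in Part (iii) reads $O(N\tau^{-2}\log(N/\tau))$ cells in total. The next theorem is our main result.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

(i) On every design, the accelerated cycle gradient satisfies $\Delta(W)\lesssim k^{-1/3}(\log k)^{5/6}$.

(ii) If $p=1$, then for every pigeonhole gradient there is a design on which $\Delta(W)\gtrsim k^{-1/3}$.

(iii) Let $p=1$ and fix $k$. Allow the gradient to be any measurable function of $b$, $Y_B$ and the quantities allowed in $W_B$, continuous in $b$. Let $\bar g$ be its average over $B$. Replace $\Pi_W$ by the stationary density of the limiting diffusion, which is proportional to $\exp\int_0^b\bar g$. Then the worst-case error stays bounded away from zero as $R\to\infty$.

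(iv) If Assumption 1 is weakened to $2\le k\le R\le C$, there is a pigeonhole gradient with $\Delta(W)\lesssim\exp(-ck/\sqrt C)$ on every design.

By Part (iv), for square tables the range of $k$ in Part (ii) cannot be extended by more than a logarithmic factor.

The hard designs explain both exponents. They contain a chain of $L$ groups of rows that carries a fraction $1/L$ of the information. This information is available only if a bridge closes the chain into a cycle, and a fraction $L^{-3}$ of the rows is enough for the bridge. Algorithm 1 uses the chain only when it draws a bridge row, so it fails when $L^3\gg k$. A polynomial of degree $k$ can react to a fraction $k^{-2}$ but not to a much smaller one, so every pigeonhole gradient fails when $L^3\gg k^2$. In both cases the error is of order $L^{-1/2}$.

The upper bounds extend to models with an intercept and unknown variances.

**Corollary 1.** Add to (1) an intercept and any predictors that depend only on the row or only on the column. Give them flat priors, and suppose the enlarged predictor matrix has full rank. Let $\Pi$ denote the marginal posterior of $b$.

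(i) Theorems 2(i) and 3(i) remain true.

(ii) Suppose further that the variance components have a fixed proper prior, from which their true values are drawn. Replace $\sigma_e^2$ in the gradient by an estimate that is consistent uniformly over designs and depends on $Y$ only through its residual on the predictors. Then, for each fixed $k$, both bounds hold for the limit superior of the worst-case error as $R\to\infty$.

## 5 Discussion

For a sampler that sees only random blocks, the block size sets an error that a small step size does not remove. We have found the minimax order of this error for the regression coefficients, up to logarithms. We have also shown that a simple change to PSGLD gives an error bound free of the table size.

The results have four limitations. First, the logarithmic gaps remain open. Second, we do not control the variance of the accelerated cycle gradient, so Algorithm 1 is the version suited to practice. Third, the lower bounds do not cover samplers that store random effects between iterations, choose rows adaptively, or let the injected noise depend on the block. Fourth, we do not treat the posterior of the variance components, or tables with $N=o(RC)$.

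# Supplementary Material

We rescale so that $\sigma_e=1$. For a vertex function $f$, write $\bar f(i,j)=\{f(i)+f(j)\}/2$. The operators $\mathcal L+\mu$ and $K_a$ are strictly diagonally dominant with nonpositive off-diagonal entries, so their inverses have nonnegative entries.

By (2), $\Sigma$ fixes circulations and $M\preceq\Sigma^{-1}\preceq I$. The usual ridge regression identity gives

$$
\langle y,\Sigma^{-1}y\rangle=\min_\psi\big\{\|y-\nabla\psi\|^2+\langle\psi,\Lambda^{-1}\psi\rangle\big\},\qquad\text{where }\Lambda\ge cR. \tag{S.1}
$$

## S1 Technical Lemmas on the Limit Distribution

**Lemma S.1.** If the eigenvalues of $J$ have positive real parts, then for every $Y$ and $b^{(0)}$,

$$
\lim_{\epsilon\to0}\limsup_{T\to\infty}\|\operatorname{Law}(b^{(T)}\mid Y)-\Pi_W\|_{\rm TV}=0.
$$

*Proof.* Put $\tilde b=J^{-1}W^\top Y$ and

$$
J_t=W_{B_t}^\top X_{B_t},\qquad F_t=I-\epsilon J_t/2,\qquad g_t=W_{B_t}^\top(Y_{B_t}-X_{B_t}\tilde b).
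$$

Given the blocks, $b^{(t)}\sim N(\tilde b+u_t,V+D_t)$, where

$$
\begin{aligned}
u_{t+1}&=F_tu_t+\epsilon g_t/2,\\
D_{t+1}&=F_tD_tF_t^\top+\epsilon\{I-(J_tV+VJ_t^\top)/2\}+\epsilon^2J_tVJ_t^\top/4.
\end{aligned} \tag{S.2}
$$

The two forcing terms of order $\epsilon$ have mean zero. All coefficients are bounded and independent of $(u_t,D_t)$.

By Lyapunov's theorem there is an inner product in which $J$ has positive definite symmetric part. Expand squares in this inner product, and in the associated Frobenius norm for $D_t$. Each of the two mean squares satisfies $a_{t+1}\le(1-c'\epsilon)a_t+O(\epsilon^2)$ for some $c'>0$, and is therefore eventually $O(\epsilon)$. Convexity of total variation completes the proof. ∎

Define $\rho\ge0$ by $\rho^2=\operatorname{tr}\{(W-W_*)^\top\Sigma(W-W_*)\}/(RC)$.

**Lemma S.2.** Under Assumption 2, $\Delta(W)\lesssim\rho$. If $p=1$, then $\Delta(W)\asymp\min(1,\rho)$. The constants depend only on $p$ and $\kappa$.

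*Proof.* The eigenvalues of $J_*=X^\top\Sigma^{-1}X$ lie in $[\kappa RC,pRC]$. Since $\Sigma\succeq I$, we have $J-J_*=O(\rho RC)$.

For the upper bound we may assume that $\rho$ is small. Then the eigenvalues of $J$ have positive real parts. Perturbing the linear equations that define $J^{-1}$ and $V$ shows that both equal $J_*^{-1}+O(\rho/(RC))$. The means of $\Pi_W$ and $\Pi$ differ by

$$
J^{-1}(W-W_*)^\top(Y-Xb)+(J^{-1}-J_*^{-1})W_*^\top(Y-Xb),
$$

which has mean square $O(\rho^2/(RC))$. The expected Kullback–Leibler divergence is thus $O(\rho^2)$, and Pinsker's inequality applies.

For the lower bound we use Theorem 1.3 of Devroye et al. (2018). It states that the total variation distance between $N(m_1,s_1^2)$ and $N(m_2,s_2^2)$ is at least

$$
\frac1{200}\min\Big\{1,\ \max\Big(\frac{|s_1^2-s_2^2|}{s_1^2},\ \frac{40|m_1-m_2|}{s_1}\Big)\Big\}.
$$

Write $W=aW_*+v$ with $v^\top X=0$, so that $RC\rho^2=(a-1)^2J_*+v^\top\Sigma v$. If $a\le0$, then $\Delta(W)=1$. Otherwise take $s_1^2=1/(aJ_*)$. The two terms in the maximum become $|a-1|$ and $40|v^\top Y|/\sqrt{aJ_*}$, where $v^\top Y\sim N(0,v^\top\Sigma v)$.

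For $a\ge2$ the first term gives $\Delta(W)\gtrsim1$. For $0<a<2$ the two terms together give $\Delta(W)\gtrsim\min(1,\rho)$. ∎

## S2 Technical Lemmas on Circulations

Lemmas S.3–S.5 hold on every table, for $0<\mu\le1/2$ and $|x|\le1$, with absolute constants.

**Lemma S.3.** Let $P=\mu(\mathcal L+\mu)^{-1}$ and $\Gamma_\mu(i,j)=\sup_{\|g\|_\infty\le1}|Pg(i)-Pg(j)|$. Then $\|\Gamma_\mu\|^2\lesssim\mu\log(1/\mu)$.

*Proof.* The operator $P$ is a Markov kernel. For each vertex $v$, put

$$
d(v)=\langle z_v,1\rangle,\qquad \pi_v=\frac{\nu(v)}{d(v)+\mu},\qquad p_v=Pz_v\in[0,1].
$$

We have $\mathcal Lf=df-\sum_v\nu(v)f(v)z_v$. Applying this to $f=g/(d+\mu)$ gives

$$
Pg=\frac{\mu g}{d+\mu}+\sum_v\pi_vg(v)p_v. \tag{S.3}
$$

The first term contributes at most $\mu/(d(i)+\mu)+\mu/(d(j)+\mu)$ to $\Gamma_\mu(i,j)$. The squared norm of this bound is at most

$$
2\sum_v\nu(v)\frac{d(v)\mu^2}{(d(v)+\mu)^2}\le\mu.
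$$

The second term contributes at most $\sum_v\pi_v|\nabla p_v|$. Taking $g=1$ in (S.3) gives $\sum_v\pi_vp_v\le1$, and also $\sum_v\pi_v\mu\le2$. By the Cauchy–Schwarz inequality, on each cell,

$$
\Big(\sum_v\pi_v|\nabla p_v|\Big)^2\le3\sum_v\pi_v\frac{(\nabla p_v)^2}{\bar p_v+\mu}\le3\sum_v\pi_v\,\nabla p_v\cdot\nabla\log(1+p_v/\mu).
$$

The last step holds because the logarithmic mean is at most the arithmetic mean. Since $\mathcal Lp_v=\mu(z_v-p_v)$,

$$
\langle\nabla p_v,\nabla\log(1+p_v/\mu)\rangle=\mu\langle z_v-p_v,\log(1+p_v/\mu)\rangle\le\mu\,d(v)\log(1+1/\mu).
$$

Summing over $v$ and using $\sum_v\pi_vd(v)\le2$ proves the lemma. ∎

Call a weight function $w$ *$k$-local* if each $w(i,j)$ is a sum of terms, each determined by the design on a fixed set of at most $k$ rows and $k$ columns that includes $i$ and $j$. Such a $w$ is the mean weight of a pigeonhole gradient. To see this, keep the terms whose sets lie in $B$, and divide each by the probability of that event.

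**Lemma S.4.** The function $w_h$ in (4) is a circulation, is linear in $h$, and satisfies

$$
\|w_h\|\le2\mu\big(\sup|h|+\sup|h'|\big),
$$

with suprema over $[\mu^3,4]$. If $h$ is a polynomial of degree at most $k-2$, then $w_h$ is $k$-local.

*Proof.* Direct calculation gives

$$
\nabla^*[f,g]=g\,\mathcal Lf-f\,\mathcal Lg=g\,K_af-f\,K_ag.
$$

Hence $\nabla^*[x_a^s,z_a^t]=(s-t)x_a^sz_a^t$, and $\nabla^*$ maps the second term of (4) to $(\mu/R)\sum_a\chi_a$. This function vanishes on rows.

Applied to the first term, $\nabla^*$ gives $-(\mu/R)\sum_a\chi_a(j)$ at a column $j$. At a row $i$ it gives $\mu\langle\chi_i,1\rangle$, which is zero because $h(K_i)$ is self-adjoint. Thus $\nabla^*w_h=0$.

Since $x_a$ and $z_a$ are bounded by one and have norm at most one, $\|\chi_a\|\le2\sup|h|$. The functions $x_a^s\otimes z_a^t$ are orthogonal in $L^2(\nu\otimes\nu)$. Their combination with the coefficients in (4) therefore has norm at most $\sup|h'|$. Antisymmetrizing at most doubles this norm. Restricting to the observed cells, which have mass $\nu(i)\nu(j)$, does not increase it. This proves the bound.

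Finally, let $h$ have degree $D$. The inner sum in (4) is then a fixed linear combination of the functions $[K_a^lx_a,K_a^{l'}z_a]$ with $l+l'\le D-1$. Each application of $K_a$ introduces one summation over vertices. After expansion, every term of (4) involves at most $D+2$ vertices. ∎

**Lemma S.5.** Let $w=w_h$ with $h(t)=1/t$. There are a vertex function $\psi$ and a cell function $\zeta$ such that

$$
x=w+\nabla\psi+\zeta,\qquad\|w\|_\infty,\ \|\psi\|_\infty\le3/\mu,\qquad\|\zeta\|^2\lesssim\mu\log(1/\mu).
$$

In particular, $\|w-Mx\|=\|M\zeta\|\le\|\zeta\|$.

*Proof.* Put $\lambda=\mu^3$ and

$$
f_a=\mu K_a^{-1}x_a,\qquad\omega_a=\mu K_a^{-1}z_a,\qquad q_a=\lambda K_a^{-1}1.
$$

Since $K_a1=\mu z_a+\lambda$, we have $\omega_a+q_a=1$. Both functions are nonnegative, and $|f_a|\le\omega_a\le1$. Formula (4) becomes

$$
w(i,j)=x_{ij}\omega_i(j)-f_i(j)+\frac1{\mu R}\sum_a[f_a,\omega_a](i,j),
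$$

so $|w|\le2+2/\mu\le3/\mu$.

Let $\psi_0$ equal $f_i(i)$ at row $i$ and zero on columns. Put $\psi=\psi_0-(\mu R)^{-1}\sum_af_a$, so that $|\psi|\le1+1/\mu$. Because $[f_a,\omega_a]=\nabla f_a-[f_a,q_a]$, the decomposition holds with

$$
\zeta(i,j)=x_{ij}q_i(j)-\{f_i(i)-f_i(j)\}+\frac1{\mu R}\sum_a[f_a,q_a](i,j). \tag{S.4}
$$

*First term.* From $\langle q_a,K_aq_a\rangle=\lambda\langle q_a,1\rangle\le2\lambda$ we obtain

$$
\|\nabla q_a\|^2+\mu\langle z_a,q_a^2\rangle\le2\lambda. \tag{S.5}
$$

The first term of (S.4) thus has squared norm at most $R^{-1}\sum_a\langle z_a,q_a^2\rangle\le2\mu^2$.

*Second term.* The equation for $f_a$ can be written as $f_a=P\{x_a+(1-z_a-\mu^2)f_a\}$. The function in braces is bounded by $2$. So the second term is bounded pointwise by $2\Gamma_\mu$, and Lemma S.3 applies.

*Third term.* Drop the index $a$, and note that $[f,q]=\bar q\,\nabla f-\bar f\,\nabla q$. Since $\mathcal Lf=\mu x-\mu zf-\lambda f$, we have $f\mathcal Lf\le\mu z$ pointwise. By (S.5),

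$$
\langle\nabla f,\nabla(q^2f)\rangle=\langle\mathcal Lf,q^2f\rangle\le2\lambda.
$$

Now $\nabla(q^2f)=\overline{q^2}\,\nabla f+2\bar f\bar q\,\nabla q$ and $\overline{q^2}\ge\bar q^{\,2}$. Using (S.5) again,

$$
\|\bar q\nabla f\|^2\le2\lambda+2\sqrt{2\lambda}\,\|\bar q\nabla f\|.
$$

Hence $\|\bar q\nabla f\|\le(2+\sqrt2)\sqrt\lambda$ and $\|[f,q]\|\le5\sqrt\lambda$. The third term has norm at most $5\sqrt\lambda/\mu=5\sqrt\mu$. ∎

**Lemma S.6.** Suppose that Assumptions 1 and 2 hold and that the columns of $W$ are circulations. Then

$$
\Delta(W)\lesssim\rho\lesssim\max\|w-Mx\|+R^{-1/6}(\log R)^{1/2},
$$

where the maximum is over corresponding columns $w$ of $W$ and $x$ of $X$. Only the constant in front of the last term depends on the variance components. That term is $O(k^{-1/3}(\log k)^{1/2})$.

*Proof.* Put $x^\perp=x-Mx$. Then $w-\Sigma^{-1}x=(w-Mx)-\Sigma^{-1}x^\perp$. This column therefore contributes

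$$
\|w-Mx\|^2+\langle x^\perp,\Sigma^{-1}x^\perp\rangle
$$

to $\rho^2$. By Lemma S.5, $x^\perp=\nabla\psi+(I-M)\zeta$. So (S.1) bounds the second term by a constant times $\mu\log(1/\mu)+1/(R\mu^2)$. Take $\mu=R^{-1/3}$, apply Lemma S.2, and recall that $R\ge k^2$. ∎

## S3 Technical Lemmas on the Hard Designs

Fix an integer $L\ge4$, put $m=L^3$, and suppose that $C\ge R\ge AL^3$ for a large constant $A$. We construct one design with $p=1$ for each $\mathbf s\in\{0,1\}^m$.

*Columns.* Take disjoint sets $\mathcal U_1,\dots,\mathcal U_4$ of size $\lfloor C/16\rfloor$, and further disjoint sets $\mathcal C_1,\dots,\mathcal C_{L-1}$ of size $\lfloor C/(4L)\rfloor$. Choose $\mathcal C_0\subseteq\mathcal U_1$ and $\mathcal C_L\subseteq\mathcal U_3$, also of size $\lfloor C/(4L)\rfloor$.

*Chain.* Take disjoint row sets $\mathcal R_1,\dots,\mathcal R_L$ of size $\lfloor R/(4L)\rfloor$. Observe $\mathcal R_l\times\mathcal C_{l-1}$ with $x=1$, and $\mathcal R_l\times\mathcal C_l$ with $x=-1$.

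*Switches.* Take $2m$ bundles, each consisting of $\lfloor R/(16m)\rfloor$ pairs of new rows, all with $x=0$.

- In a bundle that is *off*, the two rows of each pair are observed on $\mathcal U_1\cup\mathcal U_2$ and on $\mathcal U_3\cup\mathcal U_4$, respectively.
- In a bundle that is *on*, they are observed on $\mathcal U_1\cup\mathcal U_3$ and on $\mathcal U_2\cup\mathcal U_4$, respectively.

Bundle $l\le m$ is on exactly when $\mathbf s_l=1$. The other $m$ bundles are always off.

*Remainder.* At least $R/2$ rows and $C/2$ columns are left. They form a separate complete table, on which $x$ is a $\pm1$ checkerboard.

The remainder alone gives $\|Mx\|^2\ge1/5$, so Assumption 2 holds. The counts $N_{i\bullet}$ and $N_{\bullet j}$ do not depend on $\mathbf s$.

Let $x^\circ$ equal $x$ on the chain and zero elsewhere, so that $\|x^\circ\|^2\asymp1/L$. Define

$$
\gamma(\mathbf s)=\frac{\langle x^\circ,\Sigma^{-1}x^\circ\rangle}{\|x^\circ\|^2}=\frac{\langle x^\circ,W_*\rangle}{\|x^\circ\|^2}\in[0,1].
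$$

The two expressions agree because the remainder is a separate component. By the Cauchy–Schwarz inequality and $\Sigma\succeq I$, every $W$ satisfies

$$
\Big|\frac{\langle x^\circ,W\rangle}{\|x^\circ\|^2}-\gamma(\mathbf s)\Big|\lesssim\rho\sqrt L. \tag{S.6}
$$

**Lemma S.7.** There is an absolute constant $\gamma_*\in(0,1]$ such that $\gamma(\mathbf s)\ge\gamma_*$ for all $\mathbf s\ne0$. If $A$ is large enough, then $\gamma(0)\le\gamma_*/4$.

*Proof.* Regard a cell function $y$ as sending a flow $y_{ij}/(RC)$ from $i$ to $j$. Then $x^\circ$ carries a total flow $F=|\mathcal R_1||\mathcal C_1|/(RC)\asymp L^{-2}$ from $\mathcal C_L$ to $\mathcal C_0$.

If some bundle is on, return this flow from $\mathcal C_0$ to $\mathcal C_L$ through the following sets, in order:

1. the first rows of the pairs that are always off;
2. the columns $\mathcal U_1$;
3. the first rows of the pairs in one bundle that is on;
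4. the columns $\mathcal U_3$;
5. the second rows of the pairs that are always off.

Consecutive sets are completely joined. A uniform flow $F$ between sets of masses $\nu_1$ and $\nu_2$ has squared norm $F^2/(\nu_1\nu_2)$. In each of the six steps, $\nu_1\nu_2\gtrsim L^{-3}$.

Adding the return flow to $x^\circ$ gives a circulation $y$ with $\|y\|^2\lesssim1/L$ and $\langle x^\circ,y\rangle=\|x^\circ\|^2$. Therefore

$$
\gamma(\mathbf s)\ge\frac{\|Mx^\circ\|^2}{\|x^\circ\|^2}\ge\frac{\|x^\circ\|^2}{\|y\|^2}\ge\gamma_*.
$$

Now let $\mathbf s=0$. Define $\psi=2l$ on $\mathcal C_l$ and $\psi=2l-1$ on $\mathcal R_l$. Let $\psi=2L$ on $\mathcal U_3\cup\mathcal U_4$ and on the second rows of all pairs, and let $\psi=0$ elsewhere. Then $x^\circ=\nabla\psi$, and (S.1) gives $\gamma(0)\lesssim L^3/R\le1/A$. ∎

**Lemma S.8.** If a polynomial of degree at most $k$ is within $\gamma_*/4$ of $\gamma$ on $\{0,1\}^m$, then $k^2\ge\gamma_*m/32$.

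*Proof.* Average the polynomial over all $\mathbf s$ with exactly $t$ ones. This is the Minsky–Papert symmetrization, and it gives a polynomial $q(t)$ of degree at most $k$. We have $|q(t)|\le2$ for $t=0,\dots,m$. By Lemma S.7, $q(1)-q(0)\ge\gamma_*/4$.

Let $D=\max_{[0,m]}|q'|$. Markov's inequality for polynomials gives

$$
D\le\frac{2k^2}m\max_{[0,m]}|q|\le\frac{2k^2}m\Big(2+\frac D2\Big).
$$

So either $k^2>m/2$, or $\gamma_*/4\le D\le8k^2/m$. ∎

## S4 Proofs of the Main Results

### S4.1 Proof of Theorem 1

Here $W=Hx$, where $H=(R^2/k^2)\,\mathbb E_B\Sigma_B^{-1}$ and each $\Sigma_B^{-1}$ is padded with zeros. The operator $H$ commutes with row and column permutations. By Schur's lemma it is a scalar on each of four subspaces: constants, centered row effects, centered column effects, and interactions.

On the corresponding subspaces of a block, $\Sigma_B$ has the eigenvalues

$$
t_0=1+k(\sigma_\alpha^2+\sigma_\beta^2),\qquad t_\alpha=1+k\sigma_\alpha^2,\qquad t_\beta=1+k\sigma_\beta^2,\qquad1.
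$$

The eigenvalues of $\Sigma$ are obtained by replacing $k$ with $R$.

If a centered vector of length $R$ has mean square one, the mean of $k$ sampled entries has second moment $u=(R-k)/\{k(R-1)\}$. Evaluating the quadratic form of $H$ on product functions gives its four eigenvalues:

$$
\frac1{t_0},\qquad\frac{1-u}{t_\alpha}+\frac u{t_0},\qquad\frac{1-u}{t_\beta}+\frac u{t_0},\qquad(1-u)^2+u(1-u)\Big(\frac1{t_\alpha}+\frac1{t_\beta}\Big)+\frac{u^2}{t_0}.
$$

The first of these proves Part (i).

Under Assumption 1 we have $u\asymp1/k$. Each eigenvalue of $H$ then differs from the corresponding eigenvalue of $\Sigma^{-1}$ by an amount of exact order $1/k$. The eigenvalues of $\Sigma$ are of order $R$ on the first three subspaces and equal to one on the last. Hence

$$
\rho^2\asymp\frac{R\|x-Mx\|^2+\|Mx\|^2}{k^2}.
$$

Since $\kappa\le\|Mx\|^2\le1$, Lemma S.2 proves Part (ii). ∎

### S4.2 Proof of Theorem 2

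*Proof of Part (i).* Put $\eta=k^{-1/6}(\log k)^{1/2}$. For a column $x$ of $X$, the weight $w=(RC/k^2)\,\mathbb E_BM_Bx$ is a circulation. By Lemma S.6 it suffices to show that $\|w-Mx\|\lesssim\eta$.

In Steps 1–3 we fix a block and treat it as a $k\times k$ table with vertex masses $1/k$. Write $u=M_Bx$ and $P=k^{-1}(\mathcal L+1/k)^{-1}$.

*Step 1: A ridge approximation.* Let $\phi$ minimize $\|x-\nabla\phi\|^2+\|\phi\|^2/k$, and put $r=x-\nabla\phi$. Apply Lemma S.5 with $\mu=2^{-l}$ for $l=1,\dots,l_0=\lceil\frac13\log_2k\rceil$, and call the outputs $w_l,\psi_l,\zeta_l$.

For every $f$ we have $\|x-\nabla f\|^2=\|u\|^2+\|x-u-\nabla f\|^2$. Comparing $\phi$ with $\psi_{l_0}$ therefore gives

$$
\|r-u\|^2\le\|\zeta_{l_0}\|^2+\|\psi_{l_0}\|^2/k\lesssim\eta^2. \tag{S.7}
$$

*Step 2: Smoothing the residual.* For a cell function $v$, let $v_{\cdot j}$ equal $v_{ij}$ at row $i$ and zero on columns. Define a seminorm $Q$ by

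$$
Q(v)^2=\frac1k\sum_j\langle v_{\cdot j},Pv_{\cdot j}\rangle\le\|v\|^2.
$$

If $v$ is a circulation, its column sums vanish, so

$$
Q(v)^2=\frac1{k^2}\sum_{i,j}v_{ij}\{Pv_{\cdot j}(i)-Pv_{\cdot j}(j)\}\le\|v\|\,\|v\|_\infty\,\|\Gamma_{1/k}\|.
$$

Put $w_0=0$. The circulation $w_l-w_{l-1}$ has norm $O((2^{-l}\log k)^{1/2})$ and supremum norm $O(2^l)$. By Lemma S.3,

$$
Q(w_l-w_{l-1})^2\lesssim2^{l/2}k^{-1/2}\log k.
$$

Summing the square roots over $l\le l_0$ gives $Q(w_{l_0})\lesssim\eta$. By (S.7) and Lemma S.5, $\|r-w_{l_0}\|\lesssim\eta$. Hence $Q(r)\lesssim\eta$.

*Step 3: Deleting a column.* Let $\phi^j$, $\mathcal L^j$ and $P^j$ be defined after deleting column $j$, with the other masses unchanged. The normal equation $\nabla^*r=\phi/k$ shows that, on the remaining vertices,

$$
\phi-\phi^j=P^jr_{\cdot j}.
$$

If $f(j)=0$, the cells of column $j$ contribute at most $\|f\|^2/k$ to $\langle f,\mathcal Lf\rangle$. Hence

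$$
\langle f,(\mathcal L+1/k)f\rangle\le2\langle f,(\mathcal L^j+1/k)f\rangle.
$$

For positive definite $G$ we have $\langle g,G^{-1}g\rangle=\sup_f\langle g,f\rangle^2/\langle f,Gf\rangle$. Together with $0\preceq P^j\preceq I$, this yields

$$
\|\phi-\phi^j\|^2\le\langle r_{\cdot j},P^jr_{\cdot j}\rangle\le2\langle r_{\cdot j},Pr_{\cdot j}\rangle.
$$

Averaging over $j$,

$$
\frac1{k^2}\sum_{i,j}\{\phi(i)-\phi^j(i)\}^2\le2Q(r)^2\lesssim\eta^2. \tag{S.8}
$$

*Step 4: Averaging over blocks.* Let $y$ be a circulation on the full table with $\|y\|=1$. Draw $B$, and then draw a uniform position $(i,j)$ in $B$. Then $\mathbb Ey_{ij}^2=1$, and (S.7) gives

$$
\langle Mx-w,y\rangle=\mathbb E\,y_{ij}(x-M_Bx)_{ij}=\mathbb E\,y_{ij}\phi(i)-\mathbb E\,y_{ij}\phi(j)+O(\eta).
$$

By (S.8), replacing $\phi(i)$ with $\phi^j(i)$ costs $O(\eta)$.

Condition on $i$, on the rows of $B$, and on the other $k-1$ columns. These determine $\phi^j(i)$. Since row $i$ of $y$ sums to zero, the conditional mean of $y_{ij}$ is

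$$
-\frac1{C-k+1}\sum_{j'\in B,\ j'\ne j}y_{ij'}.
$$

Its root mean square is at most $(k-1)/(C-k+1)\le1/k$. Comparing $\phi^j$ with zero gives $\|\phi^j\|^2\le k$, so $\mathbb E\phi^j(i)^2\le k$. Therefore $|\mathbb Ey_{ij}\phi^j(i)|\le k^{-1/2}$.

The term $\mathbb Ey_{ij}\phi(j)$ is handled by exchanging rows and columns, using $R\ge k^2$. Since $Mx-w$ is a circulation, taking the supremum over $y$ proves Part (i).

*Proof of Part (ii).* Take the design of Section S3 with $L=\lceil(64k/\gamma_*)^{1/3}\rceil$ and exactly one bundle on. Assumption 1 ensures that $R\ge AL^3$.

If $B$ contains no row of that bundle, then $x^\circ=\nabla\psi$ on $B$, with $\psi$ as in Lemma S.7. In that case $M_Bx^\circ=0$. Given that $B$ contains a specified chain cell, it meets the bundle with probability at most $k/(8m)$. Since $M_B$ does not mix the remainder with the other cells,

$$
\langle x^\circ,W\rangle=\mathbb E\,\frac1{k^2}\sum_{(i,j)\in B}(M_Bx^\circ)_{ij}^2\le\frac k{8m}\|x^\circ\|^2\le\frac{\gamma_*}2\|x^\circ\|^2.
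$$

Lemma S.7 and (S.6) give $\rho\gtrsim L^{-1/2}\asymp k^{-1/6}$. Now apply Lemma S.2.

*Proof of Part (iii).* We may assume that $k$ exceeds a large constant. Then $\rho$ is small by Part (i), so $J\succeq cRC\,I$. Also $0\preceq J_t\preceq pRC\,I$ and $\epsilon RC\le k^{-2}$.

Write $g_t=W_{B_t}^\top(Y_{B_t}-X_{B_t}b)-J_t(\tilde b-b)$. The random effects cancel from the first term, and $\mathbb E|\tilde b-b|^2\lesssim1/(RC)$. Hence $\mathbb E|g_t|^2\lesssim(RC/k)^2$. Expanding squares in (S.2) gives

$$
\begin{aligned}
\mathbb E|u_{t+1}|^2&\le(1-c\epsilon RC)\,\mathbb E|u_t|^2+O\big(\epsilon^2(RC/k)^2\big),\\
\mathbb E\|D_{t+1}\|_F^2&\le(1-c\epsilon RC)\,\mathbb E\|D_t\|_F^2+O(\epsilon^2).
\end{aligned}
$$

For the stated $\epsilon$ and $T$, it follows that $RC\,\mathbb E|u_T|^2+(RC)^2\,\mathbb E\|D_T\|_F^2\lesssim\tau^2$. Given the blocks, the distance from the law of $b^{(T)}$ to $\Pi_W$ is $O(\sqrt{RC}\,|u_T|+RC\|D_T\|_F)$. Convexity of total variation and Part (i) complete the proof. ∎

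### S4.3 Proof of Theorem 3

We use the classical Chebyshev bound. For $0<t_1<t_2$ and $d\ge1$, there is a polynomial $\tilde h$ of degree at most $d-1$ with

$$
|1-t\tilde h(t)|\le2\exp\big(-2d\sqrt{t_1/t_2}\big),\qquad t\in[t_1,t_2]. \tag{S.9}
$$

*Proof of Part (i).* For bounded $k$ the claim holds for any gradient, so let $k$ be large. Choose $\mu$ so that $\lambda=\mu^3=(20\log k/k)^2$. Take $\tilde h$ from (S.9) on $[\lambda,4]$ with $d=\lfloor k/2\rfloor-1\ge k/3$, and define

$$
h(t)=\frac14+\int_t^4\tilde h(s)^2\,ds.
$$

This polynomial has degree at most $k-3$. By Lemma S.4, $w_h$ is a $k$-local circulation.

The function $h(t)-1/t$ vanishes at $t=4$. Its derivative is $\{1-t^2\tilde h(t)^2\}/t^2$, which is $O(k^{-20/3}\lambda^{-2})=O(k^{-2})$ on $[\lambda,4]$. Apply the bound in Lemma S.4 to this function, and then use Lemma S.5:

$$
\|w_h-Mx\|\lesssim k^{-2}+\{\mu\log(1/\mu)\}^{1/2}\lesssim k^{-1/3}(\log k)^{5/6}.
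$$

Lemma S.6 completes the proof.

*Proof of Part (ii).* Take the designs of Section S3 with $L=\lceil(64k^2/\gamma_*)^{1/3}\rceil$. Assumption 1 ensures that $R\ge AL^3$.

A block meets at most $k$ bundles, and the row and column counts do not depend on $\mathbf s$. So $\langle x^\circ,W_B\rangle$ depends on at most $k$ coordinates of $\mathbf s$. It follows that $\langle x^\circ,W\rangle/\|x^\circ\|^2$ is a polynomial in $\mathbf s$ of degree at most $k$.

Since $k^2<\gamma_*m/32$, Lemma S.8 gives an $\mathbf s$ at which this polynomial differs from $\gamma(\mathbf s)$ by more than $\gamma_*/4$. On that design, (S.6) gives $\rho\gtrsim L^{-1/2}\asymp k^{-1/3}$. Now apply Lemma S.2.

*Proof of Part (iii).* Suppose that the worst-case error tends to zero along a sequence of table sizes. Use the $2^m$ designs of Part (ii), where $m$ is now fixed. Couple their data by generating one complete array and revealing the cells prescribed by $\mathbf s$.

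Center the parameter at its true value and multiply it by $\sqrt{RC}$. Let $\pi_{\mathbf s}$ and $\tilde\pi_{\mathbf s}$ be the posterior density and the sampler's stationary density on this scale. The density $\pi_{\mathbf s}$ is normal with mean $O_P(1)$. Its precision is $a+\gamma(\mathbf s)\|x^\circ\|^2\in[\kappa,1]$, where $a$ does not depend on $\mathbf s$.

Let $U$ be an independent uniform variable on $[0,1]$. At each of the points $U-1,U,U+1$, convergence in total variation implies that $\tilde\pi_{\mathbf s}-\pi_{\mathbf s}\to0$ in probability. At these points $1/\pi_{\mathbf s}=O_P(1)$. Hence, simultaneously for all $\mathbf s$,

$$
2\log\tilde\pi_{\mathbf s}(U)-\log\tilde\pi_{\mathbf s}(U-1)-\log\tilde\pi_{\mathbf s}(U+1)=a+\gamma(\mathbf s)\|x^\circ\|^2+o_P(1).
$$

The normalizing constant cancels on the left. What remains is an average over blocks, and thus a polynomial in $\mathbf s$ of degree at most $k$. Since $\|x^\circ\|^2\asymp1/L$ is bounded below, this contradicts Lemma S.8.

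*Proof of Part (iv).* The spectrum of $\Sigma$ lies in $[1,AC]$. Take $\tilde h$ from (S.9) on this interval with $d=k$, and put $W=\tilde h(\Sigma)X$. Each multiplication by $\Sigma$ introduces at most one new row or column, so $W$ is $k$-local. The spectral theorem gives $\rho\lesssim\exp(-ck/\sqrt C)$, and Lemma S.2 applies. ∎

### S4.4 Proof of Corollary 1

*Proof of Part (i).* Let $X_0$ contain the added predictors. Integrating out their coefficients replaces $\Sigma^{-1}$ with

$$
S=\Sigma^{-1}-\Sigma^{-1}X_0(X_0^\top\Sigma^{-1}X_0)^{-1}X_0^\top\Sigma^{-1}.
$$

The columns of $X_0$ lie in the range of $\nabla$. So $W^\top X_0=0$, and $S$ fixes circulations. Moreover $SX_0=0$, $S\Sigma S=S$ and $M\preceq S\preceq\Sigma^{-1}$. The proofs of the upper bounds in Lemmas S.2 and S.6 therefore apply with $W_*=SX$.

*Proof of Part (ii).* Let $Y^\circ$ be the residual of $Y$ on all predictors, and let $\sigma$ denote the variance components. Under the flat priors, the posterior of $\sigma$ is its conditional law given $Y^\circ$.

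Let $D(\sigma,Y)$ be the total variation distance from the sampler's limit to the posterior of $b$ given $\sigma$. By translation equivariance, it depends on $Y$ only through $Y^\circ$. By convexity, the expected error is at most

$$
\mathbb E\,\mathbb E\{D(\sigma,Y)\mid Y^\circ\}=\mathbb E\,\mathbb E\{D(\sigma,Y)\mid\sigma\}.
$$

Estimating $\sigma_e^2$ leaves the mean of $\Pi_W$ unchanged and multiplies its covariance by $1+o_P(1)$. For each fixed $\sigma$, the last term of Lemma S.6 vanishes as $R\to\infty$, and the remaining constants do not depend on $\sigma$. Since $D\le1$, the reverse Fatou lemma gives the result. ∎
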